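# How Hard Can the Thumb Press? The Limits of Loss Weighting in Last Layer Retraining

Claude

*Autonomous unpublished manuscript*

## Abstract

Upweighting the minority class is a standard way to balance a retrained last layer. For Gaussian features and square loss, Stromberg, Thrampoulidis and Sankar showed that it equalizes the two class errors only while the overparameterization ratio $\delta=d/n$ is below $2\pi_+$, twice the minority prior. This work determines how far that barrier can be moved by changing the loss. For every prior and signal strength, we find the exact ratio $\delta^\star$ up to which some convex loss with an upweighted minority equalizes the errors. Above $\delta^\star$, we find the exact smallest displacement of the decision boundary. The lower bound holds even when the loss and weight are chosen after seeing the data, and an explicit piecewise quadratic loss matches it. For a rare class, $\delta^\star\sim2\pi_+\log(1/\pi_+)$. We also determine the optimal worst-class error over all such losses and weights as $\delta\to0$.

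## 1 Introduction

Last layer retraining (LLR) corrects the majority bias of a large model by refitting only its final linear layer [2]. The simplest correction is weighted empirical risk minimization (wERM), which multiplies the loss of each minority sample by a weight $\rho\ge1$. Retraining sets are small, so the latent dimension $d$ is often comparable to the sample size $n$.

Stromberg, Thrampoulidis and Sankar [1] study wERM for two Gaussian classes with $d/n\to\delta\in(0,1)$. They derive asymptotic equations for a general convex loss and solve them for square loss. With class priors $\pi_+<\pi_-$, the weight that equalizes the class errors is $\tilde\rho=(2\pi_--\delta)/(2\pi_+-\delta)$. This weight diverges at $\delta=2\pi_+$, and beyond that point the errors cannot be equalized. The restriction is severe for a rare class, since it allows only two features per minority sample.

Is this barrier a property of square loss or of weighting itself? Square loss is optimal among convex losses for balanced Gaussian classes [3, 4], so one might expect little room for improvement. We show that there is substantial room, and we measure it exactly. Our contributions are the following:

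- We give the exact threshold $\delta^\star\in(2\pi_+,1)$ for equalizing the errors, over all convex losses and all weights $\rho\ge1$. In the running example of [1], the barrier moves from $0.40$ to about $0.86$.
- For $\delta>\delta^\star$, we give the exact smallest displacement of the decision boundary toward the minority mean. The extremal classifier interpolates the minority labels and confines the majority margins to a band.
- We prove a lower bound on the worst-class error (WCE) and determine the optimal WCE as $\delta\to0$, uniformly in the prior and signal strength. For a rare class, this improves on $\tilde\rho$ even where $\tilde\rho$ exists.
- We show that $\delta^\star\sim2\pi_+\log(1/\pi_+)$ at fixed signal strength. We also locate a sharp transition past which every wERM model has WCE tending to one, although least squares with the right intercept has WCE tending to zero.

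### 1.1 Related Work

**Weighting in the Proportional Regime.** The closest work is [1], whose model and metric we adopt. Mignacco et al. [5] derive the asymptotics of unweighted ERM with unequal class sizes. Takahashi [6] and Obuchi and Tanaka [7] study weighting by the replica method, under a ridge penalty and a norm constraint respectively. To our knowledge, the range in which some convex loss can balance the errors has not previously been determined.

**Optimal Losses.** Taheri et al. [3] and Mai and Liao [4] show that square loss learns the best direction for a Gaussian mixture. The factor $\sqrt{1-\delta}$ in Theorem 3 comes from the same type of Cauchy–Schwarz bound. Our main question concerns the intercept, for which the extremal loss is very different.

**Separable Data and Other Corrections.** The effect of weighting can fade when training continues on separable data [8]. Remedies include margin adjustment [9, 10], polynomially tailed losses [11] and early stopping [12]. These change the objective or rely on the training path. We study exact minimizers of the weighted objective, as in [1].

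**Distributions of Training Margins.** Montanari and Zhou [13] bound the Wasserstein distance from Gaussianity of every projection of Gaussian data. Lyu et al. [10] explain minority overfitting through a transport budget shared by the two classes. We use this viewpoint, and (14) below is a two-class version of the Montanari–Zhou bound. The main new ingredient is the comparison in Lemma 2.

## 2 Problem Setup

Let $G\sim\mathcal N(0,1)$, with density $\phi$, distribution function $\Phi$ and tail $Q=1-\Phi$. Write $[x]^+=\max\{x,0\}$ and
$$\psi(x)=\mathbb E[G-x]^+=\phi(x)-xQ(x).$$
Then $\psi'=-Q$ and $\psi(-x)=\psi(x)+x$.

### 2.1 Data and Metrics

We observe $n$ independent samples with $\Pr(Y=\pm1)=\pi_\pm$ and $X\mid Y=y\sim\mathcal N(y\mu,\mathbf I_d)$. The prior $\pi_+\in(0,1/2)$ and signal strength $s=\|\mu\|>0$ are fixed, and $d/n\to\delta\in(0,1)$. "With high probability" means with probability tending to one in this limit. Limits in $\delta,\pi_+,s$ are taken afterward. As in [1], let $\Delta=\delta/(4\pi_+\pi_-)$.

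For a linear model $(\theta,b)$ with $\theta\neq0$, set
$$\alpha=\|\theta\|,\qquad\gamma=\frac{\mu^\top\theta}{s\alpha},\qquad\beta=-\frac b{\mu^\top\theta},$$
where $\beta$ is defined when $\gamma\ne0$. Our $\gamma$ is the ratio $\gamma/\alpha$ of [1]. The decision boundary meets the line through the class means at $\beta\mu$, so we call $\beta$ the *displacement*. The class errors and the WCE are
$$\mathcal R_\pm=Q(s\gamma\pm b/\alpha)=Q\big(s\gamma(1\mp\beta)\big),\qquad\mathrm{WCE}=\max\{\mathcal R_+,\mathcal R_-\}.\tag{1}$$

### 2.2 Weighted ERM

For a convex loss $\ell:\mathbb R\to\mathbb R$ and weights $\omega_+=\rho\ge1$, $\omega_-=1$, wERM solves
$$\min_{\theta,b}\ \frac1n\sum_{i=1}^n\omega_{y_i}\ell(z_i),\qquad z_i=y_i(x_i^\top\theta+b).\tag{2}$$

Let $\mathcal W_n$ be the set of all $(\theta,b)$ with $\theta\ne0$ that solve (2) for some such $(\ell,\rho)$, with at least one margin $z_i$ that is not a minimizer of $\ell$. The last condition removes degenerate cases such as $\ell\equiv0$, for which every model is optimal. A statement about all of $\mathcal W_n$ covers data-dependent choices of the loss and weight.

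Our constructions use only *regular* losses, meaning strongly convex losses with Lipschitz derivative and minimum at $1$.

The set of attainable margin vectors is unchanged by invertible affine maps of the features. The results therefore extend to classes $\mathcal N(m\pm\mu,\Sigma)$, with $s^2=\mu^\top\Sigma^{-1}\mu$ and displacement measured from $m$. When $m$ is unknown, the learner cannot balance the errors by simply setting $b=0$.

## 3 Asymptotic Limits of Loss Weighting

### 3.1 Equalizing the Class Errors

The answer is described by three scalar equations, which we call the *band equations*. For $|a|<t$, they are
$$\begin{aligned}A&=\pi_-\big(\psi(-a)-\psi(t)\big),\\ \delta&=\pi_++\pi_-\big(\Phi(a)+Q(t)\big),\\ \pi_-\big(t\psi(t)-a\psi(-a)\big)&=A^2\left(\frac1{\pi_+}+\frac{4s^2}\delta\right).\end{aligned}\tag{3}$$

**Lemma 1 (The Threshold).** *Exactly one solution $(a,t,A,\delta)$ of (3) has $A=\pi_+t$. Its ratio, denoted $\delta^\star$, lies in $(2\pi_+,1)$. For each $\delta\in[\delta^\star,1)$, (3) has exactly one solution $(a,t,A)$, and*
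$$\beta^\star=\frac\delta{4s^2}\left(\frac1{\pi_+}-\frac tA\right)\tag{4}$$
*is strictly increasing on this interval, starting from zero.*

We set $\beta^\star=0$ for $\delta<\delta^\star$.

**Theorem 1 (Lower Bound for All Losses and Weights).** *Let $\delta>\delta^\star$. There is $c_0=c_0(\delta,\pi_+,s)>0$ such that, for every $\varepsilon>0$, with high probability every model in $\mathcal W_n$ satisfies*
$$|\gamma|\ge c_0,\qquad\beta\ge\beta^\star-\varepsilon,\qquad|\mathcal R_+-\mathcal R_-|\ge c_0.$$

*Proof Sketch.* Training shifts the margins of each class away from their Gaussian test distribution. Optimality of the intercept makes the total shift equal in the two classes. Since $\rho\ge1$, large margins are pulled down at least as strongly in the minority class as in the majority class. A comparison with the solution of (3) turns these two facts into a bound on $\beta$. The full proof is in Appendix A.4. ∎

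The bound is matched by square loss with an added penalty outside a band $[z_0,1]$:
$$\ell_\rho(z)=\frac12(z-1)^2+\frac{\rho-1}2\operatorname{dist}\big(z,[z_0,1]\big)^2.\tag{5}$$
The same number $\rho$ serves as the class weight.

**Theorem 2 (Matching Construction).**

1. *If $\delta<\delta^\star$, there are a regular loss and a finite weight $\rho\ge1$ for which both class errors converge in probability to the same limit, which is below $1/2$. For $\delta>\pi_+$, the loss can be taken of the form (5).*
2. *If $\delta\ge\delta^\star$, solve (3) and put $z_0=2\psi(t)/\psi(-a)-1$. For wERM with $(\ell_\rho,\rho)$, the pair $(\gamma,\beta)$ converges in probability to a limit $(\gamma_\rho,\beta_\rho)$ with $\gamma_\rho>0$. Moreover, $\beta_\rho\to\beta^\star$ as $\rho\to\infty$.*

*Proof Sketch.* As $\rho\to\infty$, the minority margins approach $1$ and the majority margins are confined to $[z_0,1]$. Below $\delta^\star$, a suitable $z_0$ makes this limit favor the minority. At $\rho=1$ the model favors the majority, so an intermediate weight balances the errors. See Appendix A.5. ∎

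Thus $\beta^\star$ is the smallest achievable $|\beta|$, as an infimum, at every $(\delta,\pi_+,s)$. In particular, wERM can achieve WCE below $1/2$ when $\beta^\star<1$ and cannot when $\beta^\star>1$.

### 3.2 Worst-Class Error

The WCE depends on the learned direction as well as the displacement. Define
$$M_0=\frac{s^2}{\sqrt{s^2+\Delta}},\qquad M^\star=(1-\beta^\star)M_0.\tag{6}$$

**Theorem 3 (Optimal WCE).**

1. *For all $\delta,\pi_+,s$ and $\varepsilon>0$, with high probability every model in $\mathcal W_n$ has*
$$\mathrm{WCE}\ge Q\big(\sqrt{1-\delta}\,[M^\star]^+\big)-\varepsilon.$$
2. *For every $\zeta\in(0,1)$ there is $\delta_0>0$ such that the following holds for all $\delta<\delta_0$, all $\pi_+,s$ and all $\varepsilon>0$. With high probability every model in $\mathcal W_n$ has*
$$\mathrm{WCE}\ge Q(M^\star+\zeta|M^\star|)-\varepsilon,$$
*and some regular loss and finite weight $\rho\ge1$ have limiting WCE at most $Q(M^\star-\zeta|M^\star|)+\varepsilon$.*

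The proof is in Appendix A.6. For comparison, square loss with weight $\tilde\rho$ has WCE $Q(\sqrt{1-\Delta}\,M_0)$ [1, Theorem 2]. When $\pi_+\to0$ with $\delta/\pi_+<2$ fixed, $\Delta$ stays bounded away from zero, and Theorem 3 removes the factor $\sqrt{1-\Delta}$. The loss that does so is the asymmetric square loss of Newey and Powell [14], with the heavier penalty on margins above $1$.

## 4 Application to Rare Classes

The limits take a closed form under strong imbalance. We allow the signal to grow so that accurate classification remains possible.

**Corollary 1 (Rare Classes).** *Let $\pi_+\to0$, write $L=\log(1/\pi_+)$, and suppose $s^2/L\to\sigma\in[0,\infty)$. Then*
$$\delta^\star\sim\big(1+\sqrt{1+8\sigma}\big)\pi_+L.$$
*If $\delta=k\pi_+L$ for a fixed $k>0$, then*
$$\frac{M^\star}{\sqrt L}\to\frac{2\sigma}{\sqrt{k+4\sigma}}-\frac12\left[\frac k{\sqrt{k+4\sigma}}-\sqrt2\right]^+.\tag{7}$$
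*Let $k^\dagger=1+4\sigma+\sqrt{1+16\sigma}$. The optimal WCE of wERM tends to $1$ if $k>k^\dagger$. It tends to $0$ if $k<k^\dagger$ and $\sigma>0$.*

The proof is in Appendix A.7. At fixed $s$, the best loss tolerates about $2\log(1/\pi_+)$ features per minority sample, compared with $2$ for square loss.

When $\sigma>0$, the failure above $k^\dagger$ is caused entirely by the intercept. The unweighted least squares direction, with the boundary placed midway between the means, has WCE $Q(\sqrt{1-\delta}\,M_0)$. This tends to zero for every $k$.

Table 1 shows that the gain is already large at moderate imbalance.

| $\pi_+$ | 0.20 | 0.10 | 0.05 | 0.01 |
|---|---|---|---|---|
| Square loss barrier $2\pi_+$ | 0.40 | 0.20 | 0.10 | 0.02 |
| Threshold $\delta^\star$ | 0.86 | 0.62 | 0.40 | 0.12 |
| WCE at $\delta^\star$, square loss, $\rho\to\infty$ | 0.30 | 0.25 | 0.25 | 0.33 |
| WCE at $\delta^\star$, loss (5), $\rho\to\infty$ | 0.27 | 0.18 | 0.15 | 0.12 |

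*Table 1: Rounded evaluations of the asymptotic formulas (3), (10) and (20) for $s=2$.*

## 5 Limitations and Broader Impacts

**Limitations.** The threshold and displacement are exact for all parameters, but our WCE bounds match only as $\delta\to0$. We assume Gaussian classes with a common covariance and make no claim about downweighting the minority ($\rho<1$). The lower bounds concern minimizers of (2). They do not cover ridge penalties, class-dependent losses, or limiting directions of gradient descent when no minimizer exists. The optimal losses depend on $s$ and have not been tested on real features.

**Broader impacts.** A failed search over class weights does not show that a rare class cannot be learned. Above $\delta^\star$, no search over convex losses and minority upweighting can balance the errors, so the correction must come from elsewhere, such as the intercept.

## 6 Conclusion

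The barrier $\delta<2\pi_+$ is specific to square loss, but weighting has a barrier of its own. The band equations locate it exactly and give the smallest displacement beyond it. For a rare class at fixed signal strength, changing the loss extends the range of weighting by a factor asymptotic to $\log(1/\pi_+)$, and no convex loss extends it further.

## A Proofs

Expectations of functions on $\mathbb R$ are taken with a standard Gaussian argument, and $G$ also denotes the identity function. We write $\operatorname{clip}_{a,t}(g)=\min\{\max\{g,a\},t\}$ and $\eta=\pi_+/\pi_-$.

### A.1 Technical Tools

**Gordon's inequality** [15, Theorem 3]. Let $\mathbf G,\mathbf g,\mathbf h$ have independent standard Gaussian entries. For $w,u$ ranging over compact sets, continuous $\chi$, and $x\in\mathbb R$,
$$\Pr\Big(\min_w\max_u\ u^\top\mathbf Gw+\chi(w,u)<x\Big)\le2\Pr\Big(\min_w\max_u\ \|w\|\mathbf g^\top u+\|u\|\mathbf h^\top w+\chi(w,u)\le x\Big).$$
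No convexity is needed. The minimum may include extra variables that enter only through $\chi$. To see this, append them to $w$ scaled by $\varepsilon$, and let $\varepsilon\to0$.

**Crossing functions.** Call $f\in L^2$ *crossing* if $\mathbb Ef=0$ and, for some $g_0$, $f\le0$ to the left of $g_0$ and $f\ge0$ to the right. For every nondecreasing $w\in L^2$, we then have $\mathbb E[fw]=\mathbb E[f\cdot(w-w(g_0))]\ge0$.

**Variance bounds.** Let $f$ be nondecreasing and 1-Lipschitz, and let $q=\mathbb Ef'=\mathbb E[Gf]$. Then
$$q^2\le\operatorname{Var}f\le\mathbb E(f')^2,\qquad\operatorname{Var}f\le\frac{2q}{\log(1/q)}\quad\text{if }0<q<1.\tag{8}$$
The first two bounds are the Cauchy–Schwarz and Poincaré inequalities. The last is Talagrand's $L^1$–$L^2$ argument [16]. If $G_u$ is a standard Gaussian having correlation $u$ with $G$, the covariance identity and hypercontractivity give
$$\operatorname{Var}f=\int_0^1\mathbb E[f'(G)f'(G_u)]\,du\le\int_0^1\|f'\|_{1+u}^2\,du\le q\int_0^1q^{(1-u)/2}\,du.$$

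### A.2 Profiles and the Comparison Lemma

For pairs of functions $f=(f_+,f_-)$ and $w=(w_+,w_-)$, let $\langle f,w\rangle=\sum_\pm\pi_\pm\mathbb E[f_\pm w_\pm]$, with norm $\|\cdot\|$.

A *profile at ratio $\delta$* is a pair $r$ of nondecreasing 1-Lipschitz functions such that, for some $A\in\mathbb R$ and $\gamma=2sA/\delta$,
$$\pi_+\mathbb Er_+=\pi_-\mathbb Er_-=-A,\qquad\langle G,r\rangle=\delta,\qquad\|r\|^2=\delta(1-\gamma^2).\tag{9}$$
This is the system of [1, Theorem 1] with the loss removed. The functions $r_\pm$ play the role of rescaled derivatives of the Moreau envelope.

Write $p=G-r$. Then $p_\pm$ are nondecreasing, $\mathbb Ep_\pm=A/\pi_\pm$ and $\langle p,r\rangle=\delta\gamma^2$.

Let $V=\sum_\pm\pi_\pm\operatorname{Var}r_\pm$ and $D=2\sqrt{s^2+\Delta}$. Given the other conditions in (9), the last one is equivalent to $A^2D^2=\delta(\delta-V)$. For $A\ge0$, this reads
$$A=\frac{\delta c}D,\qquad s\gamma=cM_0,\qquad\text{where }c=\sqrt{1-V/\delta}.\tag{10}$$

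If $r$ and $\tilde r$ are profiles at ratios $\delta$ and $\tilde\delta$, expanding $\|r-\tilde r\|^2$ gives
$$\langle\tilde p,r\rangle-\delta\gamma\tilde\gamma=\tfrac12\|r-\tilde r\|^2+\tfrac\delta2(\gamma-\tilde\gamma)^2+\tfrac12(\delta-\tilde\delta)(1-\tilde\gamma^2).\tag{11}$$

For a profile with $A>0$, define $t'\in(-\infty,\infty]$ and $a'\in\mathbb R$ by
$$\psi(t')=\mathbb E[r_-]^+,\qquad\psi(-a')=\mathbb E[-r_-]^+=\psi(t')+A/\pi_-.$$
The function $[G-t']^+-[r_-]^+$ has mean zero, is nonpositive up to $t'$ and is nondecreasing afterward. The function $[-r_-]^+-[a'-G]^+$ has mean zero, is nondecreasing up to $a'$ and is nonnegative afterward. Both are therefore crossing. Adding them shows that, for every nondecreasing $w\in L^2$,
$$\mathbb E[r_-w]\le\mathbb E\big[([G-t']^+-[a'-G]^+)w\big].\tag{12}$$

A *band profile* is a profile with $p_+$ constant and $p_-=\operatorname{clip}_{a,t}$, where $|a|<t$. For such a pair, the conditions (9) are exactly the band equations (3). A band profile has $A>0$ and $t'=t$.

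**Lemma 2 (Comparison).** *Let $r^\circ$ be a band profile at ratio $\delta^\circ$ with parameters $(a,t,A^\circ)$. Every profile $r\ne r^\circ$ at a ratio $\delta\ge\delta^\circ$ with $A>0$ satisfies $t'/A<t/A^\circ$.*

*Proof.* Put $\tau=A/A^\circ$, so that $\mathbb Er_\pm=\tau\mathbb Er^\circ_\pm$ and $\delta\gamma=\tau\delta^\circ\gamma^\circ$. Suppose $t'\ge\tau t$. We show that $\langle p^\circ,r\rangle\le\delta\gamma\gamma^\circ$. By (11), this forces $r=r^\circ$.

*Case $\tau\ge1$.* Pointwise,
$$p_-^\circ r_-\le ar_-+(t-a)[r_-]^+,$$
with equality when $r=r^\circ$. Also $\mathbb E[r_-]^+\le\psi(\tau t)\le\tau\psi(t)$. Since $p_+^\circ$ is constant,
$$\langle p^\circ,r\rangle\le\tau\langle p^\circ,r^\circ\rangle=\tau\delta^\circ(\gamma^\circ)^2=\delta\gamma\gamma^\circ.$$

*Case $\tau<1$.* Let $f(u)=\psi(-ua)-\psi(ut)$. For $u>0$,
$$uf'(u)-f(u)=\phi(ut)-\phi(ua)<0,$$
so $f(u)/u$ is decreasing. Hence
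$$\psi(-a')=\psi(t')+\tau f(1)\le\psi(\tau t)+f(\tau)=\psi(-\tau a).$$
Thus $a'\le\tau a<\tau t\le t'$.

It follows that $\operatorname{clip}_{a',t'}-\tau\operatorname{clip}_{a,t}$ is nonpositive to the left of $\max\{0,\tau a\}$ and nonnegative to the right. Its mean is $(A-\tau A^\circ)/\pi_-=0$, so it is crossing. Using (12) with $w=r_-$, and then this crossing property,
$$\mathbb E[p_-r_-]\ge\mathbb E[\operatorname{clip}_{a',t'}\cdot\,r_-]\ge\tau\mathbb E[p_-^\circ r_-].$$
The function $p_+-\tau p_+^\circ=p_+-\mathbb Ep_+$ is also crossing. Therefore
$$\tau\langle p^\circ,r\rangle\le\langle p,r\rangle=\delta\gamma^2=\tau\delta^\circ\gamma^\circ\gamma\le\tau\delta\gamma\gamma^\circ.\qquad∎$$

### A.3 Proof of Lemma 1

We first construct profiles of the slightly more general form
$$p_+\equiv A/\pi_+,\qquad p_-=t+(1-h)(\operatorname{clip}_{a,t}-t),\tag{13}$$
with $A>0$, $a<t$ and $0\le h<1$. These also have $t'=t$. When $h=0$, the condition $A>0$ implies $|a|<t$, so the profile is a band profile.

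**Lemma 3.** *At every ratio $\delta\in(\pi_+,1)$ there is either a band profile, or a profile (13) with $h>0$ and $t>A/\pi_+$.*

*Proof.* Let $q=(\delta-\pi_+)/\pi_-\in(0,1)$ and $t_0=Q^{-1}(q/2)$. The condition $\langle G,r\rangle=\delta$ is
$$(1-h)(\Phi(t)-\Phi(a))=1-q.$$
It determines $a$ continuously for $t\ge t_0$ and $0\le h<h_t:=1-(1-q)/\Phi(t)$.

We have $\delta-V=\pi_-\operatorname{Cov}(p_-,r_-)>0$, since both functions are nondecreasing and nonconstant. Define $A\in(0,\delta/D]$ by (10). The only remaining condition is
$$F(t,h):=\pi_-\mathbb Ep_--A=0.$$

At $(t_0,0)$ we have $a=-t_0$, so $F<0$. If $F(t,0)=0$ for some $t$, we have a band profile. Otherwise $F(t,0)<0$ for all $t\ge t_0$. As $h\uparrow h_t$,
$$\mathbb Ep_-\to h_tt-(1-h_t)\psi(t).$$
This limit tends to infinity with $t$, because $h_t\to q$. So for large $t$, $F(t,h)=0$ at some $h\in(0,h_t)$, and $t>\delta/(D\pi_+)\ge A/\pi_+$. ∎

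We now prove Lemma 1. For each $t>0$, there is a unique $a\in(-t,t)$ with $\psi(-a)-\psi(t)=\eta t$. Define $A=\pi_+t$ and define $\delta$ by the second equation of (3). Consider the third equation.

- As $t\downarrow0$, $a=(2\eta-1)t+O(t^2)$. The left side is $2\pi_-\phi(0)(1-\eta)t+O(t^2)$ and the right side is $O(t^2)$.
- As $t\to\infty$, $a\to\infty$ and the left side is negative.

By continuity, a solution with $A=\pi_+t$ exists.

By Lemma 2, there is at most one band profile at each ratio, and $t/A$ is strictly decreasing across the ratios that have one. Hence $\delta^\star$ is unique. For $\delta\ge\delta^\star$, Lemma 2 rules out the second alternative of Lemma 3. A band profile therefore exists, and (4) is strictly increasing.

Since $a<t$, we have $\delta^\star<1$. Finally, take $r_+=G-u$ and $r_-=\eta(G-u)$ at ratio $2\pi_+$. Here $V=\pi_+(1+\eta)<2\pi_+$, so (10) gives a profile with $A=\pi_+u>0$. It has $\psi(t')=\eta\psi(u)$, hence $t'/A>1/\pi_+$. Lemma 2 gives $2\pi_+<\delta^\star$. ∎

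### A.4 Proof of Theorem 1

Theorem 1 of [1] treats a fixed loss and assumes a unique solution. We need a statement about all of $\mathcal W_n$, which we prove directly.

Condition on the labels and rotate so that $\mu=se_1$. Let $\mathbf N=[\mathbf g_0,\mathbf N']$ be the standard Gaussian matrix with rows $y_ix_i-\mu$, where $\mathbf g_0$ is its first column. Let $n_\pm$ be the class sizes. Write $\langle\cdot,\cdot\rangle_n$ for the inner product with $n_\pm/n$ in place of $\pi_\pm$.

For $v\in\mathbb R^n$, let $v^\sharp_\pm(g)$ be the $\lceil n_\pm\Phi(g)\rceil$-th smallest entry of $v$ in class $\pm$. The rearrangement inequality gives
$$u^\top v/n\le\langle u^\sharp,v^\sharp\rangle_n,$$
with equality if $u$ and $v$ are similarly ordered within each class. Consequently $\|u^\sharp-v^\sharp\|_n\le\|u-v\|/\sqrt n$.

**Lemma 4.** *There are $\varepsilon_n\to0$ and events $E_n$ of probability tending to one on which $|n_+/n-\pi_+|\le\varepsilon_n$ and*
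$$\|(\mathbf N\theta)^\sharp-G\|_n\le\sqrt{\delta(1-\theta_1^2)}+\varepsilon_n\quad\text{whenever }\|\theta\|=1,\tag{14}$$
$$\langle G,v^\sharp\rangle_n\ge\sqrt{\delta+(\mathbf g_0^\top v/n)^2}-\varepsilon_n\quad\text{whenever }\|v\|^2=n,\ \mathbf N'^\top v=0.\tag{15}$$

*Proof.* It suffices to treat a fixed tolerance $\varepsilon>0$. Let $\mathbf g\in\mathbb R^n$ and $\mathbf h\in\mathbb R^{d-1}$ be fresh standard Gaussian vectors. Put $F(z)=\|z^\sharp-G\|_n$ and
$$W_n=\sup_\varphi F(\mathbf g_0\cos\varphi+\mathbf g\sin\varphi).$$
Empirical Gaussian distributions converge in quadratic Wasserstein distance. The expression under the supremum is Lipschitz in $\varphi$ with constant $(\|\mathbf g_0\|+\|\mathbf g\|)/\sqrt n$. A finite net therefore gives $W_n\to0$ in probability.

We apply Gordon's inequality to $\mathbf N'$, conditionally on $\mathbf g_0$. For (14), write $\theta=(\theta_1,\theta')$ and consider
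$$\min_{\|\theta\|=1,\ \|z\|\le3\sqrt n}\ \max_{\|u\|=1}\ u^\top(\mathbf N'\theta'+\theta_1\mathbf g_0-z)-\sqrt nF(z)+\sqrt{n\delta}\,\|\theta'\|.$$
After maximizing over $u$, the auxiliary objective is
$$\big\|\,\|\theta'\|\mathbf g+\theta_1\mathbf g_0-z\big\|-\sqrt nF(z)+\mathbf h^\top\theta'+\sqrt{n\delta}\,\|\theta'\|.$$
Since $\sqrt nF$ is 1-Lipschitz, this is at least $-\sqrt nW_n-|\|\mathbf h\|-\sqrt{n\delta}|$. So the original value is at least $-\varepsilon\sqrt n$ with high probability. Also $\|\mathbf N\|_{\rm op}\le3\sqrt n$ with high probability. Taking $z=\mathbf N\theta$ gives (14).

For (15), write $x(v)=\mathbf g_0^\top v/n$ and let
$$S=\Big\{v:\ \|v\|^2=n,\ \langle G,v^\sharp\rangle_n\le\sqrt{\delta+x(v)^2}-\varepsilon\Big\}.$$
For $\|v\|^2=n$, rearrangement and optimization over $\varphi$ give
$$\sqrt{x(v)^2+(\mathbf g^\top v/n)^2}\le\langle G,v^\sharp\rangle_n+W_n.$$
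When $W_n\le\varepsilon/2$, every $v\in S$ therefore has $|\mathbf g^\top v|/n\le\sqrt\delta-\varepsilon/2$. The auxiliary problem for $\min_{v\in S}\|\mathbf N'^\top v\|$ is $\min_{v\in S}(\sqrt n\|\mathbf h\|+\mathbf g^\top v)$, which exceeds $\varepsilon n/4$ with high probability. Hence $S$ misses the kernel of $\mathbf N'^\top$ with high probability. ∎

Now take a model in $\mathcal W_n$. Optimality gives a nonzero vector $v$ with $v_i\in\omega_{y_i}\partial\ell(z_i)$ and
$$\sum_iy_iv_i=0,\qquad\mathbf N'^\top v=0,\qquad\mathbf g_0^\top v=-s\sum_iv_i.\tag{16}$$
Rescale $v$ by a positive factor so that $\delta\|v\|^2/n+x(v)^2=\delta^2$. Put $p^n=(\mathbf N\theta/\alpha)^\sharp$ and $r^n=v^\sharp$.

**Lemma 5 (Limit Points).** *Take datasets in $E_n$ and models in $\mathcal W_n$ along any sequence $n\to\infty$. Along a subsequence, there is a profile $r$ at ratio $\delta$ such that $\gamma_n\to\gamma$, and $p^n\to p$, $r^n\to r$ both pointwise and in $L^2$. Moreover, $b_n/\alpha_n\to\bar b\in[-\infty,\infty]$. If $\bar b>-\infty$, then with $u=2[-\bar b]^+$,*
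$$[r_-(g)]^+\le[r_+(g+u)]^+\quad\text{for all }g.\tag{17}$$

*Proof.* Write $x_n=x(v)$. By convexity of $\ell$, the vectors $\mathbf N\theta$ and $v$ are similarly ordered within each class. Thus (16) gives $\langle p^n,r^n\rangle_n=\gamma_nx_n$. By (15) and the normalization, $\langle G,r^n\rangle_n\ge\delta-o(1)$. With (14), this yields
$$\begin{aligned}\|G-p^n-r^n\|_n^2&\le\delta(1-\gamma_n^2)-2(\delta-\gamma_nx_n)+\delta-x_n^2/\delta+o(1)\\&=-(x_n-\delta\gamma_n)^2/\delta+o(1).\end{aligned}$$
Hence $p^n+r^n\to G$ in $L^2$ and $x_n-\delta\gamma_n\to0$.

The functions $p^n_\pm,r^n_\pm$ are nondecreasing and bounded in $L^2$, so they are locally uniformly bounded. Helly's theorem gives nondecreasing pointwise limits along a subsequence. These satisfy $p+r=G$, so both are 1-Lipschitz. Each increment of $r^n_\pm$ is bounded by the corresponding increment of $p^n_\pm+r^n_\pm$. The squares $(r^n_\pm)^2$ are therefore uniformly integrable, and convergence holds in $L^2$.

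Pass to a further subsequence on which $\gamma_n$ and $b_n/\alpha_n$ converge. From (16) we get $\pi_\pm\mathbb Er_\pm=-A$ with $2sA=\delta\gamma$. The normalization gives $\|r\|^2=\delta(1-\gamma^2)$. Since $\langle p,r\rangle=\delta\gamma^2$, we also have $\langle G,r\rangle=\delta$. So $r$ is a profile.

If (17) fails at $g$, then $r_-(g)>\max\{0,r_+(g+u)\}$, and hence $p_+(g+u)>p_-(g)+u$. For large $n$, pointwise convergence gives a minority sample $i$ and a majority sample $j$ with
$$z_i>z_j,\qquad v_j>\max\{0,v_i\}.$$
But convexity of $\ell$ and $\rho\ge1$ give $v_i\ge\rho v_j\ge v_j$, a contradiction. ∎

We can now prove Theorem 1. It suffices to show that every limit in Lemma 5 has $\gamma\ne0$ and $-\bar b/(s\gamma)\ge\beta^\star$. A subsequence argument then gives the first two claims uniformly on $E_n$. It also bounds $|b|/\alpha$ away from zero, which gives the third claim by (1) and $|\gamma|\le1$.

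Replacing $\ell(z)$ by $\ell(-z)$ shows that $\mathcal W_n$ is closed under negation. Negation preserves $\beta$, and we use it to fix signs.

Suppose $\gamma=0$, and arrange that $b_n\ge0$. Then $A=0$ and $\sum_\pm\pi_\pm\operatorname{Cov}(p_\pm,r_\pm)=0$. In each class, one of these nondecreasing functions is constant, so $r_\pm\in\{0,G\}$. Since $\pi_+<\delta<1$, we must have $r_+=0$ and $r_-=G$. This contradicts (17).

We may thus assume $\gamma>0$. If $\bar b=-\infty$, there is nothing to prove. Otherwise let $f(g)=r_+(g+u)$, so that $\mathbb Ef\le u-A/\pi_+$. The function $G+\mathbb Ef-f$ is nondecreasing with mean zero, hence crossing. By (17),
$$\psi(t')\le\mathbb E[f\mathbf 1_{f>0}]\le\mathbb E[(G+\mathbb Ef)\mathbf 1_{f>0}]\le\psi(A/\pi_+-u).$$
Thus $u\ge A/\pi_+-t'$. Applying Lemma 2 with the band profile at ratio $\delta$ gives
$$2[-\bar b]^+\ge A\left(\frac1{\pi_+}-\frac{t'}A\right)\ge\frac{4s^2A}\delta\beta^\star=2s\gamma\beta^\star>0.\qquad∎$$

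### A.5 Proof of Theorem 2

Given a profile at ratio $\delta$ and numbers $\alpha\ge0$, $b\in\mathbb R$, define the *margin pair* $Z_\pm=\alpha(s\gamma+p_\pm)\pm b$. A *solution* for a regular loss $\ell$ and weight $\rho$ is a triple $(r,\alpha,b)$ with $\alpha>0$ such that, for some $\lambda>0$,
$$r_\pm=\lambda\omega_\pm\ell'(Z_\pm).\tag{18}$$
Write $\mathcal L(Z)=\sum_\pm\pi_\pm\omega_\pm\mathbb E\ell(Z_\pm)$.

By (9) and (11), any margin pair $\tilde Z$ and any profile $r$ at the same ratio satisfy
$$\langle\tilde Z,r\rangle=\tilde\alpha\big(\langle\tilde p,r\rangle-\delta\gamma\tilde\gamma\big)\ge\tfrac{\tilde\alpha}2\|r-\tilde r\|^2.\tag{19}$$
The left side is zero when $\tilde r=r$.

**Lemma 6 (Regular Losses).** *Each regular loss and weight $\rho\ge1$ has exactly one solution. It has $\gamma>0$ and minimizes $\mathcal L$ among margin pairs. The parameters $(\alpha_n,\gamma_n,b_n)$ of wERM converge to its parameters in probability. For the family (5), the solution is continuous in $\rho$.*

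*Proof.* Suppose $n\ge d+2$, $d\ge2$ and both classes are present. Almost surely (2) has a unique minimizer, and it lies in $\mathcal W_n$. Indeed, if all margins were $1$, then $\mathbf N\theta$ would lie in $\operatorname{span}(\mathbf 1,y)$ for some $\theta\ne0$. If $\theta=0$, then (16) would place a fixed nonzero vector in the kernel of $\mathbf N'^\top$. Both events have probability zero.

*Existence.* Take a limit from Lemma 5. Comparison with the zero model bounds the sorted margins in $L^2$. Since $\langle G,p\rangle=1-\delta>0$, at least one of $p_\pm$ is nonconstant. Hence $\alpha_n$ and $b_n$ are bounded, and the sorted margins converge along a subsequence to a margin pair $Z$.

We cannot have $Z\equiv1$, as that would require $\alpha=0$ and $b=-b=1$. So $\ell'(Z)\ne0$. Since also $r\ne0$, the rescaling factors of $v$ converge to some $\lambda\in(0,\infty)$, and (18) holds. At least one of $r_\pm$ is nonconstant, so $\alpha>0$.

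*Minimality and uniqueness.* For a solution $Z$, (19) gives $\langle\tilde Z-Z,r\rangle\ge0$ for every margin pair $\tilde Z$. By (18) and strong convexity, $\mathcal L(\tilde Z)>\mathcal L(Z)$ unless $\tilde Z=Z$. So $Z$ is unique. It determines $r$ through (18) and $\langle G,r\rangle=\delta$, and then determines $\alpha$ and $b$. Uniqueness of the limit point gives convergence in probability.

*Sign.* We have $0=\langle Z,r\rangle=\langle Z-1,r\rangle-2A$, and $\langle Z-1,r\rangle>0$ by (18). Thus $\gamma>0$.

*Continuity.* The profiles at ratio $\delta$ form a compact subset of $L^2$, being a closed, bounded set of 1-Lipschitz functions. For a convergent sequence of weights, $\mathcal L(Z)\le\mathcal L(0)$ bounds the margin pairs. The existence argument shows that every limit point is the solution at the limiting weight. ∎

**Square loss.** Write $\operatorname{od}(h)=h/(1-h)$. For square loss, (18) gives $r_\pm=h_\pm G-A/\pi_\pm$, where $\sum_\pm\pi_\pm h_\pm=\delta$ and $\operatorname{od}(h_+)=\rho\operatorname{od}(h_-)$. Since $Z_\pm=1$ at the zero of $r_\pm$,
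$$\beta=\frac\delta{4s^2}\left(\frac1{\pi_+h_+}-\frac1{\pi_-h_-}\right),\qquad V=\sum_\pm\pi_\pm h_\pm^2.\tag{20}$$
These recover the formulas of [1]. At $\rho=1$ we have $\beta>0$ and $V=\delta^2$. For $\delta<2\pi_+$, the weight $\tilde\rho$ gives $h_\pm=\delta/(2\pi_\pm)$, so $\beta=0$ and $V=\delta\Delta$. This proves Theorem 2 for $\delta\le\pi_+$.

**The target profile.** Let $\delta>\pi_+$, and take a profile $r^\circ$ from Lemma 3. Set
$$\frac1{\alpha^\circ}=s\gamma^\circ+\frac{t+A/\pi_+}2,\qquad\frac{b^\circ}{\alpha^\circ}=\frac{t-A/\pi_+}2.$$
Then $Z^\circ_+\equiv1$. The range of $Z^\circ_-$ is an interval $[z_0,1]$, and both endpoints are taken with positive probability. The displacement is
$$\beta^\circ=\frac\delta{4s^2}\left(\frac1{\pi_+}-\frac tA\right).$$
By Lemmas 2 and 3, this is negative for $\delta<\delta^\star$ and equals $\beta^\star$ for $\delta\ge\delta^\star$.

When $h=0$, the identity $\langle Z^\circ,r^\circ\rangle=0$ reads $-A+\pi_-(\psi(t)-z_0\psi(-a))=0$. It gives $z_0=2\psi(t)/\psi(-a)-1>-1$.

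**The limit $\rho\to\infty$.** Let $Z^\rho$ be the solution for $(\ell_\rho,\rho)$ with this $z_0$. By minimality,
$$\mathcal L(Z^\rho)\le\mathcal L(Z^\circ)=\tfrac{\pi_-}2\mathbb E(Z_-^\circ-1)^2.$$
Hence $Z^\rho_+\to1$ and $\operatorname{dist}(Z^\rho_-,[z_0,1])\to0$ in $L^2$. Also $\mathbb E(Z^\rho_--1)^2\le\mathbb E(Z^\circ_--1)^2$, which is equivalent to
$$\mathbb E[(Z^\rho_--Z^\circ_-)(Z^\circ_--1)]\le-\tfrac12\mathbb E(Z^\rho_--Z^\circ_-)^2.$$

Now decompose
$$r^\circ_-=\lambda^\circ(Z^\circ_--1)+(G-\operatorname{clip}_{a,t}),\qquad\lambda^\circ=\frac h{\alpha^\circ(1-h)}.$$
The second term is positive only where $Z_-^\circ=1$, and negative only where $Z^\circ_-=z_0$. With (19), these facts give
$$\tfrac{\alpha_\rho}2\|r^\rho-r^\circ\|^2\le\langle Z^\rho-Z^\circ,r^\circ\rangle\le-\tfrac{\pi_-\lambda^\circ}2\mathbb E(Z^\rho_--Z^\circ_-)^2+o(1).$$
In particular, $Z^\rho\to Z^\circ$ if $h>0$.

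If $\alpha_\rho\to0$ along a subsequence, then $Z^\rho_+\to1$ forces $Z^\rho_-\to-1$. For $h=0$, this contradicts $z_0>-1$. For $h>0$, it contradicts convergence to the nonconstant function $Z_-^\circ$. So $\alpha_\rho$ is bounded away from zero, and $r^\rho\to r^\circ$.

As before, $(\alpha_\rho,b_\rho)$ is bounded. Any limit point $(\alpha,b)$ has $Z_+\equiv1$, and therefore
$$Z_-+1=(\alpha/\alpha^\circ)(Z^\circ_-+1).$$
For $h>0$, we have $Z=Z^\circ$, so $\alpha=\alpha^\circ$. For $h=0$, multiplication by $\alpha/\alpha^\circ$ maps $[z_0+1,2]\subset(0,\infty)$ into itself, so again $\alpha=\alpha^\circ$. Thus $b=b^\circ$ and $\beta_\rho\to\beta^\circ$.

This proves part 2. For $\delta<\delta^\star$, the continuous function $\beta_\rho$ is positive at $\rho=1$ and negative for large $\rho$. It vanishes at a finite weight, which proves part 1. ∎

### A.6 Proof of Theorem 3

Negating a model with $\gamma<0$ decreases its WCE, so it suffices to consider limits in Lemma 5 with $\gamma\ge0$. Every such limit has $|\bar b|\ge\beta^\star s\gamma$. By (1) and (10), its WCE is at least $Q(cM^\star)$. By (8) and Jensen's inequality, $V\ge\delta^2$, so $c\le\sqrt{1-\delta}$. This proves part 1.

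For part 2, let $\kappa=\delta/\pi_+$ and choose $K$ large in terms of $\zeta$.

*Case $\kappa\ge K$.* We have $\operatorname{Var}r_+\le1$ and $\mathbb Er_-'\le\delta/\pi_-\le2\delta$. By (8), every profile satisfies
$$\frac V\delta\le\frac1\kappa+\frac2{\log(1/(2\delta))}.\tag{21}$$
So $c\in[1-\zeta,1]$ for small $\delta$. This gives the lower bound, and Theorem 2 gives the upper bound.

In the remaining cases, we construct a solution with $b=0$ and $c\ge1-\zeta$. Theorem 1 then forces $\beta^\star=0$. The construction gives the upper bound and part 1 gives the lower bound.

*Case $\kappa\le1/K$.* Square loss with weight $\tilde\rho$ has $b=0$ and $V/\delta=\Delta\le1/K$.

*Case $1/K<\kappa<K$.* Fix a large $t$, depending only on $K$ and $\zeta$. We seek a profile
$$r_\pm=j_\pm[G-t]^+-h_\pm[t-G]^+.$$
Given $(c,j_+)\in[1-\zeta,1]\times[0,1]$, define
$$m=\frac{\kappa c}D,\qquad h_+=\frac{m+j_+\psi(t)}{\psi(-t)},\qquad\xi=\kappa-h_+\Phi(t)-j_+Q(t),$$
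$$h_-=\eta\,\frac{mQ(t)+\xi\psi(t)}{\phi(t)},\qquad j_-=\eta\,\frac{\xi\psi(-t)-m\Phi(t)}{\phi(t)}.$$
The identity $Q(t)\psi(-t)+\Phi(t)\psi(t)=\phi(t)$ gives $\pi_\pm\mathbb Er_\pm=-\pi_+m$ and $\langle G,r\rangle=\delta$.

Since $D\ge\sqrt\kappa$, we have $0<m\le\sqrt K$. For large $t$, it follows that
$$0<h_+\le(\sqrt K+1)/t<1,\qquad\kappa/2\le\xi\le\kappa,\qquad j_--h_-=\eta(\xi t-m)/\phi(t)>0.$$
As $\eta\le2K\delta$, we also have $0<h_-<j_-\le C(K,t)\delta<1$ for small $\delta$. By (8),
$$V/\delta\le K\big(h_+^2+Q(t)\big)+j_-\le\zeta$$
when $t$ is large and then $\delta$ is small. These bounds are uniform in $s$.

Let $J=\operatorname{od}(j_-)/\operatorname{od}(h_-)>1$. The continuous map
$$(c,j_+)\mapsto\Big(\sqrt{1-V/\delta},\ \operatorname{od}^{-1}\big(J\operatorname{od}(h_+)\big)\Big)$$
sends the rectangle into itself. By Brouwer's theorem, it has a fixed point. There, $r$ is a profile with $A=\pi_+m$, by (10).

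We have $r_\pm=\operatorname{od}(h_\pm)(p_\pm-t)$ to the left of $t$, and $r_\pm=\operatorname{od}(j_\pm)(p_\pm-t)$ to the right. So (18) holds with $b=0$, $\alpha=1/(s\gamma+t)$ and
$$\ell(z)=\tfrac12([1-z]^+)^2+\tfrac J2([z-1]^+)^2,\qquad\rho=\frac{\operatorname{od}(h_+)}{\operatorname{od}(h_-)}.$$

It remains to check that $\rho\ge1$. We have $j_\pm/h_\pm=J/(1+(J-1)h_\pm)$. If $h_+\le h_-$, then
$$\frac m{h_+}=\psi(-t)-\frac{j_+}{h_+}\psi(t)\le\psi(-t)-\frac{j_-}{h_-}\psi(t)=\frac{\eta m}{h_-}.$$
This gives $h_-\le\eta h_+<h_+$, a contradiction. Hence $\rho>1$, and Lemma 6 completes the proof. ∎

### A.7 Proof of Corollary 1

Let $\delta=k\pi_+L$ and $\nu=k/\sqrt{k+4\sigma}$. By (21), $c\to1$ uniformly over profiles. Thus every profile with $A>0$ has
$$D\sim\sqrt{(k+4\sigma)L},\qquad A\sim\delta/D,\qquad A/\pi_+\sim\nu\sqrt L.$$

We claim that if $\nu>\sqrt2$, every such profile has $t'\le(1+o(1))\sqrt{2L}$. Otherwise, along a subsequence, $Q(t')$ and $\psi(t')$ are $O(\pi_+^{1+\varepsilon})$ for some $\varepsilon>0$. Then $\psi(-a')\sim\delta/D$. The Gaussian tail relation $\psi(x)\sim Q(x)/x$ gives
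$$-a'\sim\sqrt{2L},\qquad\Phi(a')\sim\delta\sqrt{2/(k+4\sigma)}.$$
On the other hand, (12) with $w=G$ gives
$$(\delta-\pi_+)/\pi_-\le\mathbb E[Gr_-]\le Q(t')+\Phi(a').$$
The left side is asymptotic to $\delta$, while $k+4\sigma\ge\nu^2>2$. This contradiction proves the claim.

Now consider two kinds of subsequence.

- If $\delta<\delta^\star$, Lemmas 2 and 3 supply a profile with $t'>A/\pi_+$. The claim forces $\nu\le\sqrt2$. Here $\beta^\star=0$.
- If $\delta\ge\delta^\star$, the band profile has $Q(t)\le\delta/\pi_-$ and $t\le A/\pi_+$. Thus $(1-o(1))\sqrt{2L}\le t\le(\nu+o(1))\sqrt L$, so $\nu\ge\sqrt2$. We get $t\sim\sqrt{2L}$, directly if $\nu=\sqrt2$ and by the claim otherwise. Here (4) and (10) give $c\beta^\star M_0=(A/\pi_+-t)/2$.

The number $\nu$ is increasing in $k$ and equals $\sqrt2$ at $k=1+\sqrt{1+8\sigma}$. This proves the asymptotics of $\delta^\star$.

In both cases, $\beta^\star M_0/\sqrt L\to[\nu-\sqrt2]^+/2$. Since $M_0=2s^2/D$, (7) follows. Its right side is negative exactly when $k-4\sigma>\sqrt{2(k+4\sigma)}$, that is, when $k>k^\dagger$. It is positive when $\sigma>0$ and $k<k^\dagger$. Part 2 of Theorem 3 now gives the two limits of the WCE. ∎
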